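# The Width and Sample Cost of Inclusion–Exclusion Bounds on Untried Interventions

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much the inequality constraints of Kang and Tian reveal about an untried intervention on $n$ variables, and how many samples from smaller experiments are needed. For binary variables, the widths of the resulting bounds always add up to the number of untried experiments. With $N$ samples, $1\ll\ln N\ll n$, a factorial effect can be estimated while $(2/\pi+o(1))\sqrt{n\ln N}$ variables are left unrandomized in every trial, and the constant is optimal. Randomizing just over half of the variables is still enough, at an optimal cost of $3^{n+o(n)}$ samples. No assumption is made about the hidden variables or the form of the mechanisms.

## 1 Introduction

A causal Bayesian network with hidden variables assigns a distribution $P_t(v)$ to each intervention $do(T=t)$. These distributions constrain one another. [Kang and Tian, 2006] showed that certain alternating sums of them are nonnegative, and [Tian *et al.*, 2006] used the same sums to characterize the interventional distributions of models with unknown structure. One application proposed by Kang and Tian is to bound the effect of an expensive intervention by means of cheaper ones.

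Two things decide whether such a bound is useful. It must be narrow, and its alternating sum, which may have exponentially many terms, must survive sampling noise. We study both when there are $n$ treatments and at most $k$ of them can be manipulated at once. The other treatments take whatever values their causes give them.

Earlier work on combining experiments is mainly concerned with exact identification, for which [Lee *et al.*, 2019] gave a graphical criterion. [Saengkyongam and Silva, 2020] showed that identification already fails for $n=2$ and $k=1$, and restored it by assuming additive Gaussian noise. Bounds for $k=0$ are due to [Robins, 1989, Manski, 1990]. For a particular graph and data set, bounds can be computed numerically [Zhang *et al.*, 2022, Duarte *et al.*, 2024], and experiments can be selected to narrow them [Maringgele and Etesami, 2026]. These methods do not give the width or the sample size as a function of $n$ and $k$.

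In this paper, we first show that the total width of the bounds does not depend on the data. We then find the minimax sample size $N$, with the exact constant in the exponent. We do this for a factorial effect, such as a main effect or an interaction, and for the effect of a typical single assignment. For binary treatments, $\ln N$ is asymptotically as follows.

| Largest experiment | Factorial effect | Single effect |
|---|---|---|
| $k=n-r$, $\ \sqrt n\ll r\ll n$ | $\pi^2r^2/(4n)$ | $r\ln 2$ |
| $k\sim\kappa n$, $\ 1/2<\kappa<1$ | $n\gamma_1(\kappa)$ | $n\gamma_{1/\sqrt2}(\kappa)$ |
| $k=n/2+j$, $\ \sqrt n\ll j\ll n$ | $n\ln 3$ | $n\ln(2+2\sqrt2)$ |
| $k=n/2-j$, $\ j\gg\sqrt n$ | no $N$ suffices | no $N$ suffices |

Here $\gamma_\rho(\kappa)$ is the value of a convex variational problem stated in Section 4.2. Each transition is abrupt: above it the error tends to zero, and below it no procedure improves on a blind guess.

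Our reduction of estimation to a linear program follows [Donoho and Liu, 1991, Polyanskiy *et al.*, 2017]. The idea of studying such a program through analytic functions on discs comes from population recovery [Moitra and Saks, 2013, Polyanskiy *et al.*, 2017, De *et al.*, 2017]. A binomial truncation at $n/2+O(\sqrt n)$ also appears in quantum oracle interrogation [van Dam, 1998].

## 2 Semi-Markovian Models and Experiments

A semi-Markovian model has an acyclic graph over discrete observed variables $V$ and hidden root variables $U$. We write each mechanism as a function of its parents and a private noise term. A *unit* $u$ is a value of all the hidden variables and noise terms. The model then consists of a distribution over units and the equations $v_i=f_i(pa_i,u)$. The intervention $do(T=t)$ replaces the equations of $T$ by constants, and $P_t(v)$ is the distribution of the unique solution.

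Let $X=\{X_1,\ldots,X_n\}\subset V$ be the treatments, listed in topological order. Let $W=V\setminus X$, and let $Y\in W$ be an outcome. Treatments may affect one another, directly or through $W$. Each takes $d\ge2$ values, where $d$ is fixed, and we put

$$p=1/d,\qquad q=1-p,\qquad B_j(m)=\binom jm q^mp^{\,j-m}.$$

The restriction of an assignment $x$ to $T\subseteq X$ is written $x_T$.

## 3 Bounds on an Untried Intervention

We start from the following case of Lemma 4 in [Kang and Tian, 2006].

**Lemma 1** [Kang and Tian, 2006] *For all $M\subseteq X$ and all $x,w$,*

$$e_M(x,w):=\sum_{T\subseteq M}(-1)^{|M\setminus T|}P_{x_T}(x,w)\ \ge\ 0. \tag{1}$$

The left side is the probability of an event. Apply $do(x)$ to a unit $u$, and let $W(x,u)$ be the resulting value of $W$. Evaluating the discarded mechanism of $X_i$ at these values gives its *natural value*, in the sense of [Richardson and Robins, 2013]. Let $M(x,u)$ be the set of treatments whose natural value differs from the assigned one. The next lemma restates the argument of Kang and Tian in these terms.

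**Lemma 2** *Under $do(x_T)$, the unit $u$ produces $(x,w)$ if and only if $W(x,u)=w$ and $M(x,u)\subseteq T$. Consequently,*

$$e_M(x,w)=P\big(M(x,u)=M,\ W(x,u)=w\big). \tag{2}$$

**Proof:** The unit produces $(x,w)$ exactly when $(x,w)$ satisfies every equation outside $T$. The equations of $W$ hold exactly when $w=W(x,u)$. Given this, the equation of $X_i$ holds exactly when $X_i\notin M(x,u)$. Möbius inversion gives (2). ■

For a fixed $x$, the set $M(x,u)$ can have any distribution. This freedom disappears when we sum over $x$.

**Lemma 3** *For every unit $u$ and every $M\subseteq X$, exactly $(d-1)^{|M|}$ assignments $x$ satisfy $M(x,u)=M$. In particular, $|M(x,u)|$ has distribution $B_n$ when $x$ is uniform.*

**Proof:** Choose $x_1,\ldots,x_n$ in order. The natural value of $X_i$ is determined by $u,x_1,\ldots,x_{i-1}$. One choice of $x_i$ agrees with it and $d-1$ do not. ■

Let $\mathcal I$ be a family of subsets of $X$ that is closed under taking subsets. Suppose that $P_t(v)$ is known for all $T\in\mathcal I$ and all $t$. Write $e_M(x,y)$ for the sum of $e_M(x,w)$ over those $w$ that agree with $y$. We can then compute

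$$\underline P_x(y)=\sum_{M\in\mathcal I}e_M(x,y),\qquad \Delta(x)=1-\sum_y\underline P_x(y).$$

**Theorem 1** *In every semi-Markovian model,*

$$\underline P_x(y)\le P_x(y)\le \underline P_x(y)+\Delta(x), \tag{3}$$

$$\sum_x\Delta(x)=\sum_{M\subseteq X,\ M\notin\mathcal I}(d-1)^{|M|}. \tag{4}$$

*Suppose also that $Y$ has no children, that all treatments and hidden variables are parents of $Y$, and that each observed variable has a hidden parent. Then (3) is sharp for all $x$ simultaneously. That is, for any distributions $\pi_x$ over the values of $Y$, some model with the same graph and the same known distributions has $P_x(y)=\underline P_x(y)+\Delta(x)\pi_x(y)$.*

**Proof:** By Lemma 2, $\underline P_x(y)=P(M(x,u)\in\mathcal I,\ Y(x,u)=y)$ and $\Delta(x)=P(M(x,u)\notin\mathcal I)$. This gives (3), and Lemma 3 gives (4).

For sharpness, merge each noise term into a hidden parent of its variable. Then $M(x,u)$ is a function of the parents of $Y$, and it does not depend on the mechanism of $Y$. Change that mechanism so that $Y$ is drawn from $\pi_x$ whenever $M(x,u)\notin\mathcal I$. This produces the required $P_x(y)$. In an experiment on $T\in\mathcal I$, the realized $x$ satisfies $M(x,u)\subseteq T$ by Lemma 2, so the change has no effect there. ■

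For binary treatments, the right side of (4) is the number of untried experiments. For example, with two treatments that have been randomized separately but never together,

$$\underline P_{x_1x_2}(y)=P_{x_1}(x_2,y)+P_{x_2}(x_1,y)-P(x_1,x_2,y),$$

and the four widths sum to 1.

### 3.1 Experiments of Bounded Size

Let $\mathcal I$ consist of the sets of size at most $k<n$. Collecting terms gives

$$\underline P_x(y)=\sum_{|T|\le k}(-1)^{k-|T|}\binom{n-|T|-1}{k-|T|}P_{x_T}(x,y),\qquad d^{-n}\sum_x\Delta(x)=\sum_{m>k}B_n(m). \tag{5}$$

Suppose that $k\ge qn+\sqrt{n\ln(1/\varepsilon)}$. By the inequalities of Hoeffding and Markov, $\Delta(x)\le\varepsilon$ for all but a fraction $\varepsilon$ of the assignments. If instead $k\le qn-\sqrt{n\ln(1/\varepsilon)}$, then $\Delta(x)\ge1-\varepsilon$ for all but that fraction. For 100 binary treatments, the mean width is about $0.98$ at $k=39$ and about $0.02$ at $k=60$.

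Some exceptional assignments are unavoidable. If every natural value is 0, then $\Delta(1,\ldots,1)=1$ for all $k<n$.

## 4 Estimation from Finitely Many Trials

The coefficients in (5) are very large, so we now account for sampling. A *procedure* runs $N$ trials. In each it chooses $T\subseteq X$ with $|T|\le k$ and a value $t$, possibly at random and adaptively, and observes a fresh draw from $P_t(v)$. We write $r=n-k$.

Let $Y\in\{-1,1\}$ and $\mu_x=\sum_y yP_x(y)$. We consider two problems and attach a number $\rho$ to each.

* **Factorial effect** ($\rho=1$). Given signs $s(x)\in\{-1,1\}$, estimate $\mu=d^{-n}\sum_xs(x)\mu_x$. The risk is $E|\hat\mu-\mu|$. Up to scaling, this includes the grand mean and every main effect and interaction of a two-level factorial design.
* **Single effect** ($\rho=d^{-1/2}$). The procedure is told $x$ and spends all its trials on estimating $\mu_x$. The risk is $d^{-n}\sum_xE|\hat\mu_x-\mu_x|$.

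Let $R$ be the infimum over procedures of the worst risk over models. Guessing 0 shows that $R\le1$.

We describe a design by a real polynomial $A(\xi)=\sum_ja_j\xi^j$, where $a_j$ is the weight given to experiments of size $j$. Substitute $\xi=p+qz$, so that $\xi^j=\sum_mB_j(m)z^m$. Let $[A]$ be the sum of the absolute values of the coefficients of $A$ as a polynomial in $z$. Define

$$\|A\|_\rho=\sum_j|a_j|\rho^{\,j-n},\qquad \Lambda(\delta)=\min_{\deg A\le k}\Big([\xi^n-A]+\delta\|A\|_\rho\Big). \tag{6}$$

The two terms control the bias and the noise of the procedure in Figure 1.

> **procedure EstimateEffect**$(A,N)$
> **INPUT:** a polynomial $A$ of degree at most $k$ (if $A=0$, return 0)
> **OUTPUT:** an estimate of $\mu$ or of $\mu_x$
> **Step 1: For each** of the $N$ trials
>  Draw $j$ with probability $\pi_j=|a_j|\rho^{\,j-n}/\|A\|_\rho$, and a uniform set $T$ of size $j$;
>  **Factorial effect:** apply $do(t)$ with $t$ uniform, and record $Z=(a_j/\pi_j)\,s(X)\,Y$;
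>  **Single effect:** apply $do(x_T)$, and record $Z_x=(a_j/\pi_j)\,d^{\,n-j}\,1\{X=x\}\,Y$;
> **Step 2: Return** the mean of the recorded values.

Figure 1: A procedure for estimating the effect of an untried intervention.

**Lemma 4** *In both problems, for every $0<\delta\le1$,*

$$\Lambda(\delta)\big(1-\delta\sqrt{2N}\big)\ \le\ R\ \le\ \Lambda(N^{-1/2}). \tag{7}$$

*The lower bound holds even if the graph is known to consist of the edges $X_i\leftarrow U_i\to Y$ and $X_i\to Y$, $i=1,\ldots,n$.*

**Proof:** A uniform set of size $j$ contains a given set of size $m$ with probability $\binom jm/\binom nm=d^{\,j-n}B_j(m)/B_n(m)$. By Lemma 2,

$$EZ_x=E\big[Y(x,u)\,\omega(|M(x,u)|)\big],\qquad \omega(m)=\sum_ja_j\frac{B_j(m)}{B_n(m)}.$$

By Lemma 3,

$$d^{-n}\sum_x|EZ_x-\mu_x|\le\sum_mB_n(m)\,|\omega(m)-1|=[\xi^n-A].$$

Since $EZ=d^{-n}\sum_xs(x)EZ_x$, the same bound holds for $|EZ-\mu|$. For the factorial effect, $EZ^2=\|A\|_1^2$. For the single effect, $\sum_xP_{x_T}(x)=d^{|T|}$ gives

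$$d^{-n}\sum_xEZ_x^2=\sum_{j:\,a_j\ne0}a_j^2d^{\,n-j}/\pi_j=\|A\|_\rho^2.$$

The Cauchy–Schwarz inequality now gives the upper bound.

For the lower bound, linear programming duality provides $\phi:\{0,\ldots,n\}\to[-1,1]$ such that the numbers $b_j=\sum_mB_j(m)\phi(m)$ satisfy

$$b_n=\Lambda(\delta),\qquad |b_j|\le\delta\rho^{\,j-n}\quad(j\le k).$$

For any signs $s'(x)$, consider the model in which the $X_i=U_i$ are independent and uniform, and $Y$ has conditional mean $s'(x)\,\phi(\#\{i:x_i\ne u_i\})$. Here $\mu_x=s'(x)\Lambda(\delta)$. In an experiment of size $j$, the distribution of $X$ does not depend on $s'$, and $E[Y\mid X]=s'(X)b_j$.

For the factorial effect, compare $s'=s$ with $s'=-s$. For the single effect, draw all signs independently and uniformly, condition on all but $s'(x)$, and compare its two values. In either case the targets are $\pm\Lambda(\delta)$, and a trial of size $j$ meets a differing sign with probability at most $\rho^{2(n-j)}$. The Hellinger affinity of one trial is therefore at least

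$$1-\rho^{2(n-j)}\Big(1-\sqrt{1-b_j^2}\Big)\ge1-\delta^2 .$$

This holds given any history, so the two transcripts have affinity at least $(1-\delta^2)^N$. Their total variation distance is then at most $(1-(1-\delta^2)^{2N})^{1/2}\le\delta\sqrt{2N}$. The errors of any estimate for the two targets sum to at least $2\Lambda(\delta)$, and the lower bound follows. ■

Since $A$ has no term $z^m$ with $m>k$, letting $\delta\to0$ gives $R\ge\sum_{m>k}B_n(m)$ for every $N$. This proves the last row of the table.

We call a sequence $\Gamma_n\to\infty$ the *sample exponent* if, for every fixed $0<\varepsilon<1$,

$$R\to0\ \text{ when }\ln N\ge(1+\varepsilon)\Gamma_n,\qquad R\to1\ \text{ when }\ln N\le(1-\varepsilon)\Gamma_n .$$

By Lemma 4, it suffices to prove for every such $\varepsilon$ that

$$\Lambda(e^{-L})\to0\ \text{ when }2L=(1+\varepsilon)\Gamma_n,\qquad \Lambda(e^{-L})\to1\ \text{ when }2L=(1-\varepsilon)\Gamma_n. \tag{8}$$

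### 4.1 Experiments on Almost All Treatments

**Theorem 2** *Let $r=o(n)$.*

(i) *If $r/\sqrt n\to\infty$, the sample exponent of a factorial effect is $\pi^2(d-1)r^2/(4n)$.*

(ii) *If $r\to\infty$, the sample exponent of a single effect is $r\ln d$.*

Part (i) is proved in Appendix A.

**Proof of (ii):** If $\deg A\le k$, then $[\xi^n-A]\ge1-|A(1)|\ge1-\rho^r\|A\|_\rho$. Hence

$$\Lambda(\delta)=1\quad\text{for }\delta\ge\rho^r, \tag{9}$$

which gives the second half of (8).

For the first half, fix a small $\tau>0$ and put $J=\lceil\tau r\rceil$ and $\ell=r+J-1$. Divide $\xi^\ell$ by $(\xi-1)^J$:

$$\xi^\ell=(\xi-1)^JQ+A_0,\qquad A_0=\sum_{i<J}\binom \ell i(\xi-1)^i .$$

Then $A=\xi^{n-\ell}A_0$ has degree at most $k$. The quotient $Q$ is the polynomial part of $\xi^{\ell-J}(1-1/\xi)^{-J}$. Its coefficients are thus nonnegative, and $[Q]=Q(1)=\binom \ell J$.

The norm $[\,\cdot\,]$ is submultiplicative, and unimodality of $B_h$ gives $[(\xi-1)\xi^h]=2q\max_mB_h(m)\le Ch^{-1/2}$. With $h=\lfloor(n-\ell)/J\rfloor\to\infty$, we obtain

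$$[\xi^n-A]\le\binom \ell J\big(Ch^{-1/2}\big)^J\le\Big(\frac{Ce\ell}{J\sqrt h}\Big)^J\to0 .$$

Finally, $\|A\|_\rho\le d^{\,\ell/2}(2e\ell/J)^J$, so $2\ln\|A\|_\rho\le r\big(\ln d+O(\tau\ln(1/\tau))+o(1)\big)$. Taking $\tau$ small completes the proof. ■

Thus, for $1\ll\ln N\ll n$, the number of treatments that can be left unrandomized is asymptotically $\log_dN$ for a single effect, and

$$\frac2\pi\sqrt{\frac{n\ln N}{d-1}}$$

for a factorial effect. The second figure depends on choosing the sets $T$ during the procedure, as Figure 1 does. By (4), any fixed list of $N$ sets of size at most $k$ leaves a mean width of at least $1-Nd^{-r}$, even with unlimited data from those sets and their subsets.

### 4.2 Experiments on a Fixed Fraction of the Treatments

Let $D$ be the complex disc $|\xi-p|\le q$. It lies in the closed unit disc and touches the unit circle at 1. For $q\le\kappa<1$, let $\mathcal S_\kappa$ be the set of subharmonic functions $\psi$ on the plane with $\psi\le0$ on $D$ and $\psi\le\kappa\ln|\xi|+O(1)$ at infinity. Define

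$$\operatorname{slope}(\psi)=\liminf_{h\downarrow0}\frac{\psi(1+h)}h,\qquad \operatorname{cost}(\psi)=\max_{|\xi|\le\rho}\psi-\ln\rho,$$

$$\gamma_\rho(\kappa)=2\inf\{\operatorname{cost}(\psi):\ \psi\in\mathcal S_\kappa,\ \operatorname{slope}(\psi)\ge1\}. \tag{10}$$

**Theorem 3** *Let $k/n\to\kappa$. The following hold in both problems.*

(i) *If $q<\kappa<1$, then $0<\gamma_\rho(\kappa)<\infty$, and the sample exponent is $n\gamma_\rho(\kappa)$.*

(ii) *If $\kappa=q$, $(k-qn)/\sqrt n\to\infty$ and $\rho+p>q$, then the sample exponent is*

$$n\gamma_\rho(q)=2n\Big(q\ln\frac{\rho+p}q-\ln\rho\Big). \tag{11}$$

The proof is in Appendix B. The condition $\rho+p>q$ always holds for factorial effects, and it holds for single effects when $d\le3$. For example, with binary treatments (11) gives $3^{n+o(n)}$ trials for a factorial effect and $(2+2\sqrt2)^{n+o(n)}$ for a single effect.

## 5 Conclusion

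The inclusion–exclusion inequalities give bounds on an untried intervention whose total width is fixed by the design. Almost all of these bounds become narrow once slightly more than a fraction $1-1/d$ of the treatments can be manipulated together. We have found the sample exponent from that point up to experiments on nearly all treatments. A nonadaptive linear estimator, which needs no knowledge of the graph, attains it.

We do not have a closed form for $\gamma_\rho(\kappa)$ when $q<\kappa<1$. Our lower bounds use graphs in which every treatment is confounded with the outcome, and it remains to determine how much other known graphs can reduce the cost.

## Appendix A: Proof of Theorem 2(i)

We use standard properties of subharmonic functions [Ransford, 1995]. Put $g(\xi)=\ln|z|=\ln|(\xi-p)/q|$. For real $\theta$,

$$0\le g(e^{i\theta})=\tfrac12\ln\Big(1+\frac{4p\sin^2(\theta/2)}{q^2}\Big)\le\frac{p\theta^2}{2q^2}. \tag{12}$$

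Complex coefficients may be allowed in (6), since taking their real parts increases neither term. Since $\Lambda\le1$, a minimizer $A$ for $\Lambda(e^{-L})$ satisfies

$$|A|\le2\ \text{ on }D,\qquad \|A\|_\rho\le e^L. \tag{13}$$

**Lemma 5** *Let $A=A_n$ be polynomials of degree at most $n$. Suppose that $|A(e^\zeta)|\le Ce^{n'\operatorname{Re}\zeta}$ whenever $\operatorname{Re}\zeta\ge0$ and $|\zeta|\le n^{-1/2}$, where $C$ is fixed and $(n-n')/\sqrt n\to\infty$. Then $\liminf\,[\xi^n-A]\ge1$.*

**Proof:** Suppose that $[\xi^n-A]\le1-2\varepsilon$ along a subsequence, where $0<\varepsilon<1/2$. Then $|\xi^n-A|\le(1-2\varepsilon)e^{ng}$ wherever $g\ge0$.

Let $\chi(\zeta)$ be the value of $1-A(\xi)\xi^{-n}$ at $\xi=e^{\zeta/\sqrt n}$. For a small fixed $a\le1$, consider the half-disc $\operatorname{Re}\zeta\ge0$, $|\zeta|\le a$. There $|\chi|\le1+C$, and by (12) we have $|\chi|\le1-\varepsilon$ on its diameter. The two-constants theorem gives $|\chi(\zeta_n)|\le1-\varepsilon+o(1)$ for any positive $\zeta_n\to0$.

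For $\zeta_n=(\sqrt n/(n-n'))^{1/2}$, however, the hypothesis gives $|1-\chi(\zeta_n)|\le Ce^{-1/\zeta_n}\to0$. This is a contradiction. ■

**Lemma 6** *Let $\beta,L>0$ and $\kappa\ge0$. Let $\psi$ be subharmonic on the plane, with $\psi\le\kappa\ln|\xi|+O(1)$ at infinity and $\psi(e^{i\theta})\le\min(\beta\theta^2,L)$ for all real $\theta$. Then, for an absolute constant $C$,*

$$\psi(e^\zeta)\le\Big(\kappa+\frac4\pi\sqrt{\beta L}\Big)\operatorname{Re}\zeta+C\beta|\zeta|^2\qquad\text{if }\operatorname{Re}\zeta\ge0,\ |\zeta|\le\tfrac12\sqrt{L/\beta}.$$

**Proof:** Let $H$ be the Poisson integral of $\min(\theta^2,1)$ in the right half-plane. The function $\psi(e^\zeta)-\kappa\operatorname{Re}\zeta$ is subharmonic and bounded above there, so it is at most $L\,H(\zeta\sqrt{\beta/L})$.

Since $H+\operatorname{Re}(\zeta^2)$ vanishes on the segment $(-i,i)$, reflection extends $H$ harmonically to $|\zeta|<1$. At 0 its value and tangential derivative vanish, and its normal derivative is

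$$\frac1\pi\int_{-\infty}^\infty\frac{\min(\theta^2,1)}{\theta^2}\,d\theta=\frac4\pi .$$

Taylor's theorem completes the proof. ■

Now put $\beta=pn/(2q)$. In (8) we have $L\to\infty$, $L=o(n)$ and $r=\lambda\sqrt{\beta L}$ for a fixed $\lambda$. The first half of (8) is the case $\lambda<4/\pi$, and the second half is the case $\lambda>4/\pi$.

**The case $\lambda>4/\pi$.** Let $A$ be a minimizer and put $\tau=\sqrt{L/n}$. On the circle $|z|=1+\tau$ we have $|\xi|\le1+q\tau$, so (13) gives $\ln|A/2|\le L+nq\tau$. The three-circles theorem gives

$$\ln|A/2|\le\frac{L+nq\tau}{\ln(1+\tau)}\,g=(1+o(1))\,nq\,g\qquad(1\le|z|\le1+\tau).$$

This bound also holds at the points of $|\xi|=1$ with $|z|>1+\tau$, because its right side exceeds $L$ there. By (12),

$$\ln|A(e^{i\theta})/2|\le\min(\beta'\theta^2,L),\qquad \beta'=(1+o(1))\beta .$$

Lemma 6, with $\kappa=k$, now verifies the hypothesis of Lemma 5 for $n'=k+\frac4\pi\sqrt{\beta'L}$. Hence $\Lambda(e^{-L})\to1$.

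**The case $\lambda<4/\pi$.** Fix $\lambda<\lambda_1<\lambda_2<4/\pi$.

*Step 1.* We find constants $b,\tau>0$ and a fixed polynomial $F$, with no zeros in the closed unit disc, such that

$$\ln|F(e^{i\theta})|\le\min(b^2\theta^2,1)\ \ (\theta\in\mathbb R),\qquad \ln|F(\eta)|\ge\lambda_2b\tau\ \ (|\eta|=e^{-\tau}). \tag{14}$$

Let $H_b$ be harmonic in the unit disc with boundary values $\min(b^2\theta^2,1)$, $|\theta|\le\pi$. If $\tau\to0$ and $\theta_\tau\to\theta_0\in[-\pi,\pi]$, the Poisson formula and Fatou's lemma give

$$\liminf\frac{H_b(e^{-\tau+i\theta_\tau})}\tau\ge\frac1\pi\int_{-\pi}^\pi\frac{\min(b^2\theta^2,1)}{4\sin^2((\theta-\theta_0)/2)}\,d\theta .$$

The right side is infinite if $\theta_0\ne0$, and is at least $4b/\pi-2/\pi^2$ if $\theta_0=0$. Fix $b\ge1$ so that this number exceeds $\lambda_2b$. By compactness, we can then fix $\tau$ so that $H_b>\lambda_2b\tau$ on $|\eta|=e^{-\tau}$.

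Approximate the boundary values closely, and strictly from below, by the real part of a polynomial $Q$. A long enough Taylor polynomial of $e^Q$ serves as $F$.

*Step 2.* Put

$$J=\lfloor L\rfloor,\qquad \ell=\lceil\lambda_1bL\rceil,\qquad h=\Big\lceil\frac\lambda{\lambda_1b}\sqrt{\beta/L}\Big\rceil .$$

Then $h\ell\ge r$ and $Jb^2h^2\sim(\lambda/\lambda_1)^2\beta$.

Let $S$ be the Taylor polynomial of $F^{-J}$ of degree less than $\ell$. By (14) and Cauchy's estimate, the absolute values of its coefficients sum to at most $\ell e^{\tau\ell-\lambda_2b\tau J}\le e^{-cL}$, for a fixed $c>0$ and large $n$.

The polynomial $K=F^JS$ has degree $O(L)$, and $K-1$ is divisible by $\eta^\ell$. On the unit circle $|K|\le e^{(1-c)L}$, so the absolute values of its coefficients sum to $O(L)e^{(1-c)L}$. Define

$$A(\xi)=\xi^n\big(1-K(\xi^{-h})\big).$$

Since $h\deg K=O(\sqrt{nL})=o(n)$, this is a polynomial. Its degree is at most $n-h\ell\le k$, and $e^{-L}\|A\|_1\to0$.

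*Step 3.* It remains to show that $[\xi^n-A]\to0$. For $t\ge1$, each zero $a$ of $F$ satisfies

$$|te^{i\theta}-a|\le|e^{i\theta}-a|\Big(1+\frac{t-1}{|a|-1}\Big).$$

Hence $|F(te^{i\theta})|\le t^C|F(e^{i\theta})|$ for a fixed $C$. For $\xi=p+qe^{i\alpha}\ne0$, with $|\alpha|\le\pi$ and $\theta=\arg\xi$, this gives

$$|\xi^n-A|\le e^{-cL}\,|\xi|^{\,n-O(\sqrt{nL})}\exp\big(\min(Jb^2h^2\theta^2,\,J)\big). \tag{15}$$

Here $|\xi|^2=1-4pq\sin^2(\alpha/2)$. As $\alpha\to0$ we have $\theta\sim q\alpha$, and so $\beta\theta^2\sim-n\ln|\xi|$. Since $\lambda<\lambda_1$, there are fixed $\alpha_0>0$ and $c'\in(0,1)$ such that the minimum in (15) is at most $-(1-c')n\ln|\xi|$ for $|\alpha|\le\alpha_0$. The same bound holds for $|\alpha|\ge\alpha_0$, because $J=o(n)$. Thus, for large $n$,

$$|\xi^n-A|\le e^{-cL}|\xi|^{c'n/2}\quad\text{on }\partial D .$$

Integrating over $\alpha$ shows that each coefficient of $z^m$ in $\xi^n-A$ is $O(e^{-cL}n^{-1/2})$. The indices with $|m-qn|\le C'\sqrt{nL}$ therefore contribute $O(\sqrt L\,e^{-cL})$ to $[\xi^n-A]$.

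For the other indices, note that $\xi^n-A$ is a combination, of total absolute weight at most $e^L$, of powers $\xi^j$ with $n-O(\sqrt{nL})\le j\le n$. For a large fixed $C'$, Hoeffding's inequality bounds their contribution by $e^L\cdot2e^{-2L}$. Hence $\Lambda(e^{-L})\to0$. ■

## Appendix B: Proof of Theorem 3

By the maximum principle, every $\psi\in\mathcal S_\kappa$ of cost at most $c$ satisfies

$$\psi\le\kappa\max(g,0),\qquad \psi\le c+\ln\rho+\kappa\max(\ln|\xi/\rho|,0). \tag{16}$$

Put $c_0=(1-\kappa)\ln(1/\rho)$, which is the cost of $\kappa\ln|\xi|$. A function of slope at least 1 is positive just to the right of 1, so (16) gives $\gamma_\rho(\kappa)\ge2c_0$. This is positive if $\rho<1$. If $\rho=1$, then (12), (16) and Lemma 6 bound the slope by $\kappa+O(\sqrt c)$, so again $\gamma_\rho(\kappa)>0$. The function $\kappa g$ has slope $\kappa/q\ge1$, so $\gamma_\rho(\kappa)$ is finite.

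We use a weighted extremal function of the kind studied in [Saff and Totik, 1997].

**Lemma 7** *For $c>c_0$, the functions in $\mathcal S_\kappa$ of cost at most $c$ have a largest member $\Psi_c$. Moreover:*

(i) *$\Psi_c\ge\kappa\ln|\xi|$, and $\Psi_c$ is harmonic for $|\xi|>1$.*

(ii) *$\Psi_c$ has a continuous minorant that is positive on the unit circle except at 1.*

(iii) *Near 1 and outside the interior of $D$, $\Psi_c$ agrees with a function that is harmonic in a full neighborhood of 1. This function equals $\sigma\ln|\xi|+O(|\xi-1|^2)$, where $\sigma=\operatorname{slope}(\Psi_c)$.*

**Proof:** The class contains $\kappa\ln|\xi|$. The bounds in (16) are continuous, so the upper semicontinuous regularization of the supremum of the class satisfies them too. It therefore belongs to the class and is its largest member.

Take a closed disc disjoint from $D$ that either misses $\{|\xi|\le\rho\}$ or lies in $\{\kappa g<c+\ln\rho\}$. Replacing $\Psi_c$ in this disc by its Poisson integral keeps it in the class. In the second case this is because the new function is still at most $\kappa g$. By maximality, $\Psi_c$ is harmonic in the disc. Such discs cover $|\xi|>1$ and all points outside $D$ that are close to 1. In particular, (i) holds.

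Rotation about $p$ preserves $D$. Since $c>c_0$, there is an $\alpha_0>0$ such that the class contains

$$\kappa\ln|p+e^{-i\alpha}(\xi-p)|,\qquad|\alpha|\le\alpha_0 .$$

The maximum of these functions is continuous and vanishes on the arc $\{p+qe^{i\alpha}:|\alpha|\le\alpha_0\}$. It is positive when $|\xi|=1$ and $\xi\neq1$, since turning $\xi-p$ toward the positive axis increases the modulus. This proves (ii).

Together with (16), it also shows that $\Psi_c$ tends to 0 on that arc. Reflection gives a harmonic extension across the arc. Its gradient at 1 is normal to $\partial D$, which proves (iii). ■

Write $\gamma=\gamma_\rho(\kappa)$. By (8), we must find the limit of $\Lambda(e^{-cn})$ for each fixed positive $c\ne\gamma/2$.

**The case $c<\gamma/2$, $\ q\le\kappa<1$.** If $c<c_0$, then (9) applies. Otherwise choose $c<c'<\gamma/2$. By (10), $\Psi_{c'}$ has slope $\sigma<1$.

Let $A$ be a minimizer, which we may assume is nonzero. By (13), the function $(\kappa/k)\ln|A/2|$ lies in $\mathcal S_\kappa$ and has cost at most $c+o(1)$. For large $n$ it is therefore at most $\Psi_{c'}$. Lemma 7(iii) now verifies the hypothesis of Lemma 5 with $n'=k\sigma/\kappa=(\sigma+o(1))n$. Hence $\Lambda(e^{-cn})\to1$.

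**The case $c>\gamma/2$, $\ q<\kappa<1$.** Take $\psi\in\mathcal S_\kappa$ with slope at least 1 and cost below $c$. A convex combination of $\psi$ with a little of $\kappa g$ has slope above 1 and cost below $c$. So $\Psi=\Psi_c$ has slope $\sigma>1$.

We claim that

$$\min_{|\xi|=R_0}\Psi>\ln R_0 \tag{17}$$

for $R_0>1$ close enough to 1. By Lemma 7(i), $\Psi\ge0$ on the unit circle. By Lemma 7(iii), its outward radial derivative exceeds 1 near $\xi=1$. This proves the claim for angles in a fixed neighborhood of 0, and Lemma 7(ii) covers the other angles.

By Lemma 7(i) and the Riesz decomposition,

$$\Psi(\xi)=C_0+\int\ln|\xi-\zeta|\,d\nu(\zeta),$$

where $\nu$ is a positive measure of mass $\kappa$ on the closed unit disc. For each $n$, choose $k$ points $\zeta_i$ in that disc so that the measures with mass $1/n$ at each point converge weakly to $\nu$. Put $\Pi(\xi)=e^{nC_0}\prod_i(\xi-\zeta_i)$.

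Then $\frac1n\ln|\Pi|\to\Psi$ uniformly on $|\xi|=R_0$. By the principle of descent [Saff and Totik, 1997, Section I.6], $\limsup\frac1n\ln|\Pi(\xi_n)|\le\Psi(\xi)$ whenever $\xi_n\to\xi$. By compactness,

$$\max_D|\Pi|\le e^{o(n)},\qquad\max_{|\xi|\le\rho}|\Pi|\le\rho^ne^{cn+o(n)}. \tag{18}$$

Let $A$ be the remainder of $\xi^n$ on division by $\Pi$, so that $\deg A<k$. For $|\xi|\le1$, Hermite's interpolation formula reads

$$\xi^n-A(\xi)=\frac{\Pi(\xi)}{2\pi i}\oint_{|t|=R_0}\frac{t^n\,dt}{\Pi(t)(t-\xi)} .$$

By (17), its modulus is at most $e^{-\varepsilon n}|\Pi(\xi)|$ for a fixed $\varepsilon>0$ and large $n$. Cauchy's estimates on the two discs in (18) give

$$[\xi^n-A]\le e^{-\varepsilon n+o(n)},\qquad\|A\|_\rho\le\|\xi^n-A\|_\rho\le e^{(c-\varepsilon)n+o(n)} .$$

Hence $\Lambda(e^{-cn})\to0$, which completes part (i).

**The endpoint $\kappa=q$.** Let $\psi\in\mathcal S_q$ have slope at least 1. By (16), $qg-\psi$ is nonnegative and superharmonic outside $D$. If it were not identically zero there, the minimum principle would give $qg-\psi\ge\varepsilon g$ on $1<|z|<2$ for some $\varepsilon>0$. The slope of $\psi$ would then be below 1.

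So $\psi=qg$ outside $D$. The point $-\rho$ lies outside $D$ because $\rho+p>q$, and it maximizes $g$ over $|\xi|\le\rho$. Thus $qg$ attains the infimum in (10), and $\gamma_\rho(q)$ has the value stated in (11).

The case $c<\gamma/2$ was treated above. For $c>\gamma/2$, take $A=\sum_{m\le k}B_n(m)z^m$, which corresponds to the bound (5). Then

$$[\xi^n-A]=\sum_{m>k}B_n(m)\to0,\qquad\|A\|_\rho\le\rho^{-n}\Big(\frac{\rho+p}q\Big)^k=e^{n\gamma/2+o(n)} .$$

Hence $\Lambda(e^{-cn})\to0$, which completes part (ii). ■
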